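Claude

*Autonomous unpublished manuscript*

Numerical Analysis/Optimization

# Avoidance of nondegenerate saddles singles out the Nash scalings among the intrinsic normalizations of MGDA

*L'évitement des cols non dégénérés distingue les normalisations de Nash parmi les normalisations intrinsèques de MGDA*

**Abstract.** We consider $n$ criteria on $\mathbb R^N$ and the multiple-gradient descent algorithm (MGDA), which follows the minimum-norm element of the convex hull of the normalized gradients. Désidéri left the choice of the normalization open. Call a normalization intrinsic if it is a locally Lipschitz function of the gradients, compatible with isometries and with the rescaling of each criterion. For $2\le n<N$ we prove an alternative. If the convex coefficients of the minimum-norm element are not constant on linearly independent gradients, there are quadratic criteria with a common nondegenerate saddle that attracts an open set, for every small step-size. If they are constant, the direction is a weighted Nash bargaining solution. For that direction, $C^3$ criteria with bounded Hessians, all but countably many small constant step-sizes and almost every start, any nondegenerate accumulation point is the limit of the iterates and a strict local Pareto optimum. No rank condition on the gradients is needed. The four normalizations originally proposed, and the unnormalized algorithm, are each captured by a saddle in an example with three or six criteria.

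**Résumé.** On étudie les normalisations de MGDA localement lipschitziennes, compatibles avec les isométries et avec le changement d'échelle de chaque critère. Pour $2\le n<N$ et de petits pas constants, celles qui évitent presque sûrement les cols non dégénérés fournissent une solution de marchandage de Nash pondérée. La réciproque vaut pour des critères $C^3$ à hessiens bornés, hors d'un ensemble dénombrable de pas.

## Version française abrégée

La normalisation des gradients est une question laissée ouverte dans [3]. Nous demandons que l'itération (2) ne soit pas attirée par un *col*, c'est-à-dire un point Pareto-stationnaire non dégénéré où tous les critères peuvent encore décroître (Définition 1.1). Pour les normalisations intrinsèques (Définition 1.3), la réponse dépend des coefficients $\alpha_i$ de l'élément de norme minimale.

**Théorème 0.1.** *Soit $2\le n<N$. Si les coefficients d'une normalisation intrinsèque ne sont pas constants sur les familles libres, il existe des critères quadratiques dont un col attire un ouvert, pour tout pas assez petit.*

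**Théorème 0.2.** *Supposons les coefficients constants et strictement positifs, et les critères $C^3$ à hessiens bornés. Pour tout pas assez petit hors d'un ensemble dénombrable, et presque tout point initial, toute valeur d'adhérence non dégénérée est la limite des itérés et un optimum de Pareto local strict.*

## 1. Introduction: Pareto-saddles

We study the simultaneous minimization of $n$ smooth criteria $J_i(Y)$, $Y\in\mathbb R^N$, with gradients $g_i=\nabla J_i(Y)$. The point $Y$, or the family $g=(g_i)$, is *Pareto-stationary* if $0$ is a convex combination of the $g_i$.

At any other point, the MGDA of Désidéri [3] (see also [4,11]) selects scaling factors $S_i>0$. It then computes the minimum-norm element $\sum_i\alpha_iu_i$ of the convex hull of the vectors $u_i=g_i/S_i$. Let $d$ be the unit vector along this element. Each scalar product $(u_i,d)$ is at least the minimum norm, with equality if $\alpha_i>0$. Hence

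$$(g_i,d)>0\quad(\forall i),\qquad d=\sum_i\alpha_i\frac{g_i}{(g_i,d)}.\tag{1}$$

We use the iteration

$$Y^{k+1}=Y^k-h\,\omega(Y^k),\qquad \omega=\Big(\sum_i\frac{\alpha_i}{(g_i,d)}\Big)^{-1}d,\tag{2}$$

with $\omega=0$ at Pareto-stationary points. As in [5], $\omega$ is thus a convex combination of the unscaled gradients. For $n=1$, (2) is the gradient method. We also consider the *damped line search*, which takes a fraction $h<1$ of the step of [3], namely of the longest step along $-d$ over which all criteria decrease.

Remark 3 of [3] leaves the choice of the $S_i$ open and lists four candidates:

$$S_i=\|g_i\|,\qquad J_i,\qquad \frac{\|g_i\|^2}{J_i},\qquad \frac{\|g_i\|^2}{\max(\Delta J_i,\delta_0)}.\tag{3}$$

Here $\Delta J_i$ is the decrease at the previous iteration (initially $0$), and $\delta_0>0$. Many other directions have since been proposed. They include equal-angle directions [8,9] and the Nash bargaining direction of Navon et al. [14], weighted in [15], which is motivated by the axioms of [13].

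Convergence to Pareto-stationarity does not separate the normalizations, since it holds for all non-conflicting convex combinations of the gradients [5]. The real aim, however, is Pareto-*optimality*. For one criterion, the gradient method with small steps almost surely avoids strict saddles [7]. We ask which normalizations retain such a property.

At a Pareto-stationary point $Y^\star$, put $a_i=\nabla J_i(Y^\star)$, $H_i=\nabla^2J_i(Y^\star)$, $H_\lambda=\sum_i\lambda_iH_i$, and

$$\Lambda=\Big\{\lambda\ge0:\ \sum_i\lambda_i=1,\ \sum_i\lambda_ia_i=0\Big\},\qquad K=\{w:\ (a_i,w)\ge0\ \ \forall i\}.$$

Linear programming duality gives, for $q\in\mathbb R^n$,

$$\exists z:\ q_i+(a_i,z)>0\ \ (\forall i)\quad\Longleftrightarrow\quad \sum_i\lambda_iq_i>0\ \ (\forall\lambda\in\Lambda).\tag{4}$$

**Definition 1.1** *(Saddle).* The point $Y^\star$ is *nondegenerate* if the following holds for both signs $\sigma=\pm1$. Whenever $w\in K\setminus\{0\}$ satisfies $\sigma H_\lambda(w,w)\ge0$ for all $\lambda\in\Lambda$, some $v\in K$ satisfies $\sigma H_\lambda(w,v)>0$ for all $\lambda\in\Lambda$. A *saddle* is a nondegenerate Pareto-stationary point at which

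$$\exists\,\xi\in K:\quad H_\lambda(\xi,\xi)<0\quad(\forall\lambda\in\Lambda).\tag{5}$$

For $n=1$, nondegeneracy means that the Hessian is invertible. If $\Lambda$ is a single positive vector, it means that $H_\lambda$ is nondegenerate on the subspace $K$. In general, nothing is assumed about the rank of the $a_i$. The next lemma is a form of the classical second-order conditions [2,17].

**Lemma 1.2.** *From a saddle, all criteria decrease strictly along some parabolic arc. Every other nondegenerate Pareto-stationary point is a strict local Pareto optimum: no nearby $Y\ne Y^\star$ has $J_i(Y)\le J_i(Y^\star)$ for all $i$.*

**Proof.** Under (5), apply (4) with $q_i=-H_i(\xi,\xi)/2$. The arc $Y^\star-t\xi-t^2z$, $t>0$ small, has the first property.

Conversely, suppose that points $Y\neq Y^\star$ with $J_i(Y)\le J_i(Y^\star)$ for all $i$ accumulate at $Y^\star$, along a direction $-w$. Then $w\in K$ and $H_\lambda(w,w)\le0$ on $\Lambda$. Take the vector $v$ given by nondegeneracy for $\sigma=-1$. Then $\xi=w+\varepsilon v$ satisfies (5) for small $\varepsilon>0$. □

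**Definition 1.3** *(Intrinsic normalization).* Let $\mathcal G$ be the set of linearly independent families $g$. A normalization is *intrinsic* if, on $\mathcal G$, the $S_i$ are locally Lipschitz functions of $g$, invariant under the orthogonal group, and $S_i(t_1g_1,\dots,t_ng_n)=t_iS_i(g)$ for all positive $t_1,\dots,t_n$.

The last condition makes the direction independent of the units of the criteria. It removes the domination by small gradients noted in [3]. On $\mathcal G$, the vector $\alpha$ minimizes a positive definite quadratic form over the simplex, so $\alpha$ and $d$ are locally Lipschitz.

**Lemma 1.4.** *Fix $\alpha_i>0$ with sum $1$. For $g$ not Pareto-stationary, the function*

$$v\mapsto\sum_i\alpha_i\log(g_i,v)-\tfrac12\|v\|^2\tag{6}$$

*has a unique maximizer $d$, analytic in $g$. The "Nash normalization" $S_i=(g_i,d)$ is intrinsic, with direction $d$ and coefficients $\alpha_i$. Conversely, if $n\le N$, a normalization with constant coefficients on $\mathcal G$ coincides there with a Nash normalization, up to a common factor.*

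**Proof.** The function (6) has a negative definite Hessian. It tends to $-\infty$ at infinity and at the boundary of its nonempty domain. Its critical point equation is (1), which implies $\|d\|=1$. Rescaling the $g_i$ does not move the maximizer. With $S_i=(g_i,d)$ we have $d=\sum_i\alpha_iu_i$ and $(u_i,d)=\|d\|^2$, so $d$ is the minimum-norm element.

Conversely, if $\alpha$ is constant, (1) shows that $d$ maximizes (6). If $\alpha_i$ were zero, replacing $g_i$ by $-g_i$ would not change $d$, contrary to $(g_i,d)>0$. So all $\alpha_i$ are positive, and all $(u_i,d)$ are equal. □

In the next section we show that, for $2\le n<N$, every other intrinsic normalization can be captured by a saddle. We then show that, for $C^3$ criteria with bounded Hessians and all but countably many small step-sizes, the Nash normalizations almost surely are not.

## 2. Main results

**Lemma 2.1.** *Let $e$ be a unit vector, $\kappa>1$, $s_0>0$, and*

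$$\mathcal C=\{x(e+\xi):\ 0<x<x_0,\ \xi\perp e,\ \|\xi\|<\delta\}.$$

*Suppose that an iteration displaces each point $x(e+\xi)$ of $\mathcal C$ by $-sx(e+\eta)$, where $\eta\perp e$, $\|\eta-\kappa\xi\|\le(\kappa-1)\delta$ and $s_0\le s<1/\kappa$. Then it converges to $0$ from every point of $\mathcal C$.*

**Proof.** The new coordinates are $x^+=(1-s)x$ and $\xi^+=(\xi-s\eta)/(1-s)$. We have

$$(1-s)\|\xi^+\|\le(1-s\kappa)\|\xi\|+s(\kappa-1)\delta<(1-s)\delta .$$

Thus $\mathcal C$ is invariant, and $x$ decreases geometrically. □

**Theorem 2.2.** *Let $2\le n<N$ and $0<h_0<1$. Consider an intrinsic normalization whose coefficients are not constant on $\mathcal G$. There are quadratic forms $J_1,\dots,J_n$ and a nonempty open set $\mathcal C$ such that:*

(i) *the origin is a saddle;*

(ii) *for every $h\in(0,h_0]$, both (2) and the damped line search converge to the origin from every point of $\mathcal C$.*

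*Property* (ii) *and the non-optimality of the origin persist under perturbations of the criteria that are $C^2$-small on the unit ball and keep the gradients zero at the origin.*

**Proof.** *Step 1: the derivative of the direction.* Since $n<N$, the set $\mathcal G$ is connected. By Rademacher's theorem there is a family $g\in\mathcal G$ at which $\alpha$ and $d$ are differentiable and the derivative of $\alpha$ is not zero. Let $e=d(g)$ and $E=e^\perp$. After rescaling, $g_i=e+p_i$ with $p_i\in E$. The $p_i$ are affinely independent, and $\sum_i\alpha_ip_i=0$ by (1). Split $E$ orthogonally into $E_1=\operatorname{span}(p_i)$ and $E_2=\operatorname{span}(g_i)^\perp\ne\{0\}$.

Let $C_i:E\to E$ be the partial derivative of $d$ with respect to $g_i$. Differentiating (1) gives

$$MC_i=B_i:=\alpha_i\mathrm{Id}+D_i,\qquad M=\mathrm{Id}+\sum_j\alpha_jp_jp_j^{\mathsf T},\qquad D_i\eta=\sum_j\Big(\frac{\partial\alpha_j}{\partial g_i},\eta\Big)p_j.\tag{7}$$

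Some $D_i$ is nonzero, because $\alpha$ is scale-invariant, $\sum_j\alpha_j=1$, and the $p_j$ are affinely independent. Each $D_i$ takes values in $E_1$. It vanishes on $E_2$, since $\alpha$ is invariant under the reflection across $\operatorname{span}(g_i)$.

For $\eta\in E$, apply the infinitesimal rotation $\eta e^{\mathsf T}-e\eta^{\mathsf T}$ to $g$, and rescale $g_i$ at the rate $(p_i,\eta)$. The resulting variation of $g_i$ is $R_i\eta$, where $R_i=\mathrm{Id}+p_ip_i^{\mathsf T}$. It leaves $\alpha$ unchanged. Since $\sum_i\alpha_iR_i=M$, we get

$$\sum_iD_iR_i=0,\qquad\sum_iC_iR_i=\mathrm{Id}.\tag{8}$$

*Step 2: a negative curvature to which the direction does not respond.* We claim that there are symmetric operators $Z_i$ on $E_1$ with $\sum_iB_iZ_i=0$ and $\sum_i\alpha_iZ_i\ne0$. Say $\alpha_1>0$. The $Z_i$ not specified below are zero.

If $B_1y=0$ for some nonzero $y\in E_1$, take $Z_1=yy^{\mathsf T}$.

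Otherwise, choose $j$ with $\alpha_1B_j\neq\alpha_jB_1$ on $E_1$. Such a $j$ exists: if not, $D_j=\alpha_jD_1/\alpha_1$ for all $j$, (8) gives $D_1M=0$, and all $D_j$ vanish. By Frobenius' theorem (see [16]), every real square matrix is of the form $XZ^{-1}$ with $X,Z$ real symmetric. Write $B_1^{-1}B_j=XZ^{-1}$ on $E_1$, and take $Z_j=Z$, $Z_1=-X$. Then $\sum_iB_iZ_i=0$, whereas

$$\sum_i\alpha_iZ_i=B_1^{-1}(\alpha_jB_1-\alpha_1B_j)Z\ne0 .$$

This proves the claim. After multiplying the $Z_i$ by a common real number, $\sum_i\alpha_iZ_i(v,v)=-1$ for some $v\in E_1$. Extend $Z_i$ to $E$ by letting it act on $E_2$ as the scalar $c_i=-1-Z_i(v,v)$. Note that $\sum_i\alpha_ic_i=0$. Hence, for a unit vector $f\in E_2$,

$$\sum_iC_iZ_i=0\ \text{ on }E,\qquad Z_i(v+f,v+f)=-1\quad(\forall i).$$

*Step 3: the criteria.* Fix $1<\kappa<1/h_0$. For $Y=xe+y$ with $y\in E$, set

$$J_i(Y)=\tfrac12(g_i,Y)^2+\tfrac12(\kappa R_i+tZ_i)(y,y).$$

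Fix $t$ so large that $J_i(v+f)<0$ for all $i$. At $Y=x(e+\xi)$, with $x>0$ and $\xi\in E$ small, $\nabla J_i$ is a positive multiple of $g_i+(\kappa R_i+tZ_i)\xi+O(\|\xi\|^2)$. By (8), the direction is therefore parallel to $e+\eta$, with $\eta\in E$ and $\eta=\kappa\xi+o(\|\xi\|)$. For small $\delta$, this gives $\|\eta-\kappa\xi\|\le(\kappa-1)\delta/2$ whenever $\|\xi\|\le\delta$.

Since $(\nabla J_i,e)=x(1+O(\delta))$, the step (2) has $s=h(1+O(\delta))$. So does the damped line search, because the derivative of $s\mapsto J_i(Y-sx(e+\eta))$ is $-x^2(1-s+O(\delta))$ on $[0,2]$. Lemma 2.1 applies, with $x_0=1/2$ and $\delta$ small. An admissible perturbation of size $\varepsilon$ changes the vectors $\nabla J_i/x$ involved by $O(\varepsilon)$, so the lemma still applies.

It remains to secure nondegeneracy. Here $K=\mathbb R^N$ and $\Lambda$ is the whole simplex. By Sard's theorem, there are arbitrarily small numbers $t_i$ such that each subfamily of $(t_i)$ is a regular value of the corresponding subfamily of $(J_i)$ on the unit sphere. Replace $J_i$ by $J_i-t_i\|Y\|^2$. For $w\neq0$, the vectors $H_iw$ with $H_i(w,w)=0$ are now linearly independent. Choose $v'$ with $\sigma H_i(w,v')>0$ for these indices. Then $w+\varepsilon v'$ meets the requirement of Definition 1.1. □

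The theorem covers the first choice in (3) when $3\le n<N$. Indeed, by symmetry, constant coefficients would equal $1/n$, and $(u_i,\sum_ju_j)$ would never depend on $i$. The other choices are not intrinsic, so we examine them separately.

**Proposition 2.3.** *In each of the following cases, there are criteria with a saddle that attracts a nonempty open set under (2), for all sufficiently small $h$:*

(i) *the first, third or fourth choice in (3), with $n=N=3$ and quadratic criteria;*

(ii) *$S_i=1$ or the second choice in (3), with $n=6$, $N\ge2$ and $C^3$ criteria.*

**Proof.** (i) Let $p_1,p_2,p_3$ be unit vectors of $\mathbb R^2$ with sum zero, and let $q_i\perp p_i$ be unit vectors. For $(x,y)\in\mathbb R\times\mathbb R^2$, set

$$J_i=1+\tfrac12\big(x+(p_i,y)\big)^2+2(p_i,y)^2-8(q_i,y)^2.\tag{9}$$

The second derivatives along $q_1$ are $-16$, $-1/4$ and $-1/4$, so (5) holds at the origin.

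Let $e$ be the unit vector of the $x$-axis, and take first $S_i=\|g_i\|^m$ with $m\in\{1,2\}$. At $e$, all coefficients are $1/3$. At a nearby point $e+\xi$, the direction $e+\eta$ therefore makes the ratios $(g_i,e+\eta)/S_i$ equal. To first order,

$$(g_i,e+\eta)=1+(p_i,\xi+\eta),\qquad\|g_i\|=\sqrt2\,\big(1+3(p_i,\xi)\big).$$

Hence $\eta=(3m-1)\xi+o(\|\xi\|)$. Lemma 2.1 applies, with a margin, for $\kappa=3m-1$ and $h\le1/6$. If $x_0$ is small, then on $\mathcal C$ the $J_i$ are arbitrarily close to $1$ and all decreases are below $\delta_0$. This covers the third and fourth choices. A small perturbation, as above, gives nondegeneracy.

(ii) Take a smooth $1$-periodic function $\chi$ of mean zero, with $\chi=1$ on $[0,1/3]$ and $-2/3\le\chi\le1$. Let $\psi(\theta)=2-\int_0^\theta\chi\in[1,3]$ and $\Gamma=2000$. For $j=0,1,2$, let $\chi_j,\psi_j$ denote the values of $\chi,\psi$ at $\Gamma\log x+j/3$. At least one $\chi_j$ equals $1$. For $(x,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{N-2}$, set

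$$J_{j,\pm}=\tfrac12(x^2-y^2+\|z\|^2)\pm yx^4\psi_j,$$

the last term being zero for $x\le0$. All Hessians at the origin are equal, invertible and indefinite, so the origin is a saddle.

Let $S_i=1$, and consider the region $0<x<x_0$, $y=\zeta x^4$, $|\zeta|<1/10$. There

$$\omega=\big(x+O(x^7),\ x^4(b-\zeta),\ z\big),$$

where $b$ is a convex combination of the $\pm\psi_j$ over the indices that minimize $(\nabla J_{j,\pm},\omega)$. Up to a common term, these scalar products equal $x^8(\mp\Gamma\zeta\chi_j+r_{j,\pm})$, with $|r_{j,\pm}|\le11$ for small $x_0$. If $\zeta\ge1/20$, then $\Gamma\zeta/3>22$, so only the sign $+$ can be minimizing, and $b\ge1$. Symmetrically, $b\le-1$ if $\zeta\le-1/20$. One step gives

$$\zeta^+=\zeta+h\big(5\zeta-b+O(h+x^6)\big),\qquad |b|\le3 .$$

For small $h$ and $x_0$, the region is therefore invariant and the iterates tend to $0$.

For the second choice in (3), use the criteria $\exp J_{j,\pm}$ near the origin. This only multiplies each step by a factor close to $1$. □

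We turn to the Nash normalizations. Given $\alpha_i>0$ with sum $1$, one step of the algorithm reads:

(i) Stop if $Y$ is Pareto-stationary.

(ii) Otherwise, compute the maximizer $d$ of (6), and $\omega$ by (2).

(iii) Replace $Y$ by $Y-h\omega$.

**Theorem 2.4.** *Let $n$ and $N$ be arbitrary, $J_i\in C^3(\mathbb R^N)$, $\|\nabla^2J_i\|\le L$, $\underline\alpha=\min_i\alpha_i$ and $0<h\le\underline\alpha/(2L)$.*

(i) *From any start, the criteria are nonincreasing and every accumulation point is Pareto-stationary. A nondegenerate accumulation point is the limit of the sequence.*

(ii) *If $h$ lies outside a countable set, which depends on the criteria and on $\alpha$, then for almost every $Y^0$ no saddle is an accumulation point. Hence any nondegenerate accumulation point is a strict local Pareto optimum.*

**Proof.** By (2), $(g_i,d)\ge\alpha_i\|\omega\|$, so $(g_i,\omega)\ge\underline\alpha\|\omega\|^2$. Each step thus lowers each criterion by at least $\frac34h\underline\alpha\|\omega\|^2$. If $Y^\star$ is an accumulation point, then $J_i(Y^k)\downarrow J_i(Y^\star)$ and $\omega(Y^k)\to0$. Since $\omega$ is a convex combination of the gradients, $Y^\star$ is Pareto-stationary.

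Assume now that $Y^\star$ is nondegenerate, and put it at the origin. The field $\omega$ need not be differentiable there, so we rescale it.

*Step 1: the limit field.* Let $I$ be the union of the supports of the elements of $\Lambda$. Some $\bar\lambda\in\Lambda$ has support $I$. Put $V=\operatorname{span}\{a_i:i\in I\}$ and $T=V^\perp$, and let $\Pi$ be the orthogonal projection onto $T$. The relation $\sum_i\bar\lambda_ia_i=0$ shows that the $a_i$, $i\in I$, span $V$ positively, and that $K\subset T$.

Below, $j$ ranges over the indices outside $I$. No convex combination of the $\Pi a_j$ vanishes, by the definition of $I$. So some $v_0\in T$ has $(a_j,v_0)>0$ for all $j$. Let

$$\mathcal D=\{(u,v)\in\mathbb R^N\times T:\ H_\lambda(u,v)>0\ (\forall\lambda\in\Lambda),\ (a_j,v)>0\ (\forall j)\},$$

and let $\mathcal O$ be its projection on the first factor, an open cone. On $\mathcal D$, define

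$$y_i(u,v)=H_i(u,v)+(a_i,z)\quad(i\in I),\qquad y_j(u,v)=(a_j,v),$$

where $z\in V$ maximizes $\sum_{i\in I}\alpha_i\log y_i$. The admissible $z$ form a nonempty set by (4), and they satisfy $\|z\|\le C\|u\|\|v\|$. So the maximizer exists, is unique and is analytic.

Put $U=\sum_{i=1}^n\alpha_i\log y_i$ and $\nu_i=\alpha_i/y_i$, and write $H_\nu=\sum_{i\in I}\nu_iH_i$. Then $U$ is concave in $v$, and

$$\sum_{i\in I}\nu_ia_i=0,\qquad\nabla_vU=\Pi\Big(H_\nu u+\sum_j\nu_ja_j\Big),\qquad(\nabla_vU,v)=1.\tag{10}$$

For $u\in\mathcal O$, let $d_0(u)$ maximize $U(u,v)-\|v\|^2/2$. Then $\nabla_vU(u,d_0)=d_0$ and $\|d_0\|=1$. Set

$$\beta_i=\nu_i(u,d_0),\qquad m=\Big(\sum_{i\in I}\beta_i\Big)^{-1},\qquad\omega_0=m\,d_0\in T .$$

The maps $d_0$ and $\omega_0$ are analytic, and positively homogeneous of degrees $0$ and $1$. We claim that, for $\rho>0$,

$$\omega(\rho u)=\rho\,W(\rho,u),\quad\text{with } W \text{ of class } C^1 \text{ near } \{0\}\times\mathcal O\ \text{ and }\ W(0,\cdot)=\omega_0.\tag{11}$$

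Indeed, write the variable in (6) as $v+\rho z$, with $v\in T$ and $z\in V$. Put

$$\ell_i=\rho^{-1}(\nabla J_i(\rho u),v+\rho z)\quad(i\in I),\qquad\ell_j=(\nabla J_j(\rho u),v+\rho z).$$

The coefficients of these linear forms extend to $\rho=0$ as $C^1$ functions. There $\ell_i=H_i(u,v)+(a_i,z)$ and $\ell_j=(a_j,v)$. Up to a constant, (6) becomes $\sum_{i=1}^n\alpha_i\log\ell_i-(\|v\|^2+\rho^2\|z\|^2)/2$. At $\rho=0$, its maximizer has $v=d_0$, and its Hessian in $(v,z)$ is negative definite. The implicit function theorem gives (11), with

$$W=\frac{v+\rho z}{\sum_{i\in I}\alpha_i/\ell_i+\rho\sum_j\alpha_j/\ell_j}.$$

In particular, the points $\rho u$ concerned are not Pareto-stationary.

For $\lambda\in\Lambda$ and a unit vector $u\in\mathcal O$, we also have

$$H_\lambda(u,d_0)=\sum_{i\in I}\lambda_i\alpha_i/\beta_i\ge\underline\alpha\,m,\qquad\text{whence}\qquad t:=hm\le\tfrac12 .\tag{12}$$

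*Step 2: the directions of approach.* Suppose that $J_i(X^l)\ge J_i(0)$ for all $i$, that $\rho_l\to0^+$, and that $X^l/\rho_l\to u$. Taylor's formula gives

$$u\in K,\qquad H_\lambda(u,u)\ge0\quad(\forall\lambda\in\Lambda).\tag{13}$$

If $u\ne0$, nondegeneracy provides a vector $v$ with $(u,v+\varepsilon v_0)\in\mathcal D$, so $u\in\mathcal O$. By Step 1, the origin is isolated among the Pareto-stationary points satisfying $J_i\ge J_i(0)$ for all $i$. It is thus an isolated accumulation point. Since the steps tend to zero, $Y^k\to0$. This proves (i).

In the rest of this step and in Steps 3–5, assume that the origin is a saddle and that $\rho_k=\|Y^k\|$ never vanishes. Let $\mathcal A$ be the compact set of accumulation points of $Y^k/\rho_k$, and let $\mathcal P=\{w\in T:(w,w)\in\mathcal D\}$.

For $u\in\mathcal A$, the vector $u'=u-td_0(u)$ is a limit of vectors $Y^{k+1}/\rho_k$, so it satisfies (13) too. We have $(a_j,u)>(a_j,u')$. By (12),

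$$H_\lambda(u,u)-H_\lambda(u',u')\ge tm(2\underline\alpha-hL)>0 .$$

Therefore $\mathcal A\subset\mathcal P$. Moreover $\|u'\|\ge1/2$ and $u'/\|u'\|\in\mathcal A$, so $u'\in\mathcal P$.

*Step 3: a Rayleigh quotient.* On $\mathcal P$, define

$$F(w)=\prod_{i\in I}y_i(w,w)^{\alpha_i/2}\prod_jy_j(w,w)^{\alpha_j},\qquad\Phi(w)=\log\frac{F(w)}{\|w\|}.$$

(For one criterion, quotients of this kind are the control functions of [6].) The function $F$ is analytic and homogeneous of degree one, and $\nabla\log F(w)=\nabla_vU(w,w)$.

Let $w\in\mathcal P$ be a unit vector, $d_0=d_0(w)$, $c=(w,d_0)$ and $w'=w-td_0$. Assume that $w'\in\mathcal P$. We claim that $c>0$ and

$$\frac{F(w')}{F(w)}\le1-tc-\frac t4(1-c^2),\qquad\Phi(w')\le\Phi(w)-\frac t8\|d_0-w\|^2.\tag{14}$$

Let $\nu_i=\nu_i(w,w)$ and $s_i=\nu_i/\beta_i=y_i(w,d_0)/y_i(w,w)$. By (10),

$$c=\sum_{i=1}^n\beta_i\,y_i(w,w)=\sum_{i=1}^n\frac{\alpha_i}{s_i}>0,\qquad\text{hence}\qquad\bar s:=\sum_{i=1}^n\alpha_is_i\ge\frac1c .$$

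Put $\alpha_I=\sum_{i\in I}\alpha_i$ and $s=\sum_{i\in I}\alpha_is_i/\alpha_I$. Again by (10), $H_\nu(w,w)=\alpha_I$ and $H_\nu(w,d_0)=\alpha_Is$. Furthermore,

$$t\|H_\nu\|\le hLm\sum_{i\in I}\beta_is_i\le hL\max_{i\in I}s_i\le\alpha_Is/2 .$$

The positive number $r=H_\nu(w',w')/\alpha_I$ is thus at most $1-\frac32ts$, so $ts<2/3$. The quantity $H_\nu(d_0-\tau w,d_0-\tau w)$ is minimal at $\tau=s$. Comparing with $\tau=c$ gives

$$r=(1-ts)^2+\frac{t^2}{\alpha_I}H_\nu(d_0-sw,d_0-sw)\le(1-ts)^2+\frac{ts}2(1-c^2).$$

Hence $\sqrt r\le1-ts+\frac34ts(1-c^2)$. Note also that $\alpha_Ir=\sum_{i\in I}\alpha_i\,y_i(w',w')/y_i(w,w)$. Two applications of the arithmetic-geometric mean inequality yield

$$\frac{F(w')}{F(w)}\le r^{\alpha_I/2}\prod_j(1-ts_j)^{\alpha_j}\le\alpha_I\sqrt r+\sum_j\alpha_j(1-ts_j)\le1-t\bar s\,\frac{1+3c^2}4 .$$

As $\bar s\ge1/c\ge1$, the first inequality in (14) follows. The second follows from it, because $\|w'\|\ge1-tc$ and $\|d_0-w\|^2\le2(1-c^2)$.

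*Step 4: there is a single direction of approach.* By (11) and (14), $\limsup F(\Pi Y^{k+1})/F(\Pi Y^k)<1$. For large $k$, the ratio $F(\Pi Y^k)/\rho_k$ lies between two positive constants. So there is $q<1$ with $\rho_l\le Cq^{l-k}\rho_k$ for $l\ge k$ and $k$ large.

By (11), the $V$-component of the $l$-th step is $O(\rho_l^2)$. Summing over $l\ge k$ gives $Y^k-\Pi Y^k=O(\rho_k^2)$. Hence $w^k=\Pi Y^k/\|\Pi Y^k\|$ satisfies

$$w^{k+1}=\frac{w^k-h\omega_0(w^k)}{\|w^k-h\omega_0(w^k)\|}+O(q^k).$$

Let $\varepsilon_k=\|d_0(w^k)-w^k\|+q^{k/2}$. Then $\|w^{k+1}-w^k\|\le C\varepsilon_k$. We also have $\|\nabla\Phi(w^k)\|\le C\varepsilon_k$, since $\nabla_vU(w^k,v)-v$ equals $\nabla\Phi(w^k)$ at $v=w^k$ and vanishes at $v=d_0(w^k)$.

The estimate (14) holds near $\mathcal A$. So, for a large constant $C'$ and large $k$, the bounded sequence $e_k=\Phi(w^k)+C'q^k$ satisfies $e_k-e_{k+1}\ge c_1\varepsilon_k^2$, with $c_1>0$. Subtract its limit from $\Phi$. Then $e_k\downarrow0$, and $\Phi=0$ on $\mathcal A$.

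We conclude in the usual way [1]. By Łojasiewicz's inequality [10], an analytic function vanishing on a compact set satisfies $|\Phi|^\gamma\le C\|\nabla\Phi\|$ near that set, for some $\gamma\in[1/2,1)$. Thus $e_k^\gamma\le C\varepsilon_k$, and

$$e_k^{1-\gamma}-e_{k+1}^{1-\gamma}\ge(1-\gamma)e_k^{-\gamma}c_1\varepsilon_k^2\ge c_2\varepsilon_k,\qquad c_2>0 .$$

Therefore $\sum\varepsilon_k<\infty$. It follows that $Y^k/\rho_k$ converges to some $w\in\mathcal P$ with $d_0(w)=w$.

*Step 5: this direction is unstable.* Restrict $u$ to $T$. Differentiate the identities $\nabla_vU(u,d_0(u))=d_0(u)$ and $\nabla_vU(u,u)=\nabla\log F(u)$ at $u=w$:

$$(\mathrm{Id}-U_{vv})\,Dd_0=U_{vu},\qquad U_{vu}+U_{vv}=\nabla^2\log F .$$

So $U_{vu}$ is symmetric on $T$, and $\mathrm{Id}-U_{vv}$ is positive definite. Take $\xi\in K\subset T$ as in (5), and let a dot denote the derivative in $u$ along $\xi$, with $v=w$ fixed. Since $\sum_{i\in I}\dot\nu_ia_i=0$,

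$$U_{vu}(\xi,\xi)=H_\nu(\xi,\xi)+\sum_{i\in I}\dot\nu_iH_i(w,\xi)=H_\nu(\xi,\xi)+\sum_{i\in I}\dot\nu_i\dot y_i .$$

Here $\dot\nu_i\dot y_i=-\alpha_i\dot y_i^2/y_i^2\le0$, and $(\nu_i)_{i\in I}$ is a positive multiple of an element of $\Lambda$. Hence $U_{vu}(\xi,\xi)<0$. By Sylvester's law of inertia, $Dd_0$ has a negative eigenvalue.

Put $A=D\omega_0(w)=m\,Dd_0+w(\nabla m)^{\mathsf T}$. By homogeneity, $Dd_0\,w=0$ and $Aw=mw$. Modulo $\mathbb Rw$, the map $A$ equals $m\,Dd_0$. So $A$ has a negative eigenvalue, and $\mathrm{Id}-hA$ has spectral radius greater than $1$.

*Step 6: neighbouring saddles.* Partition the Pareto-stationary points into finitely many sets, according to $I$ and $\dim V$. Let $\Sigma$ be the set containing the saddle $0$. Suppose that $X^l\in\Sigma\setminus\{0\}$, $X^l\to0$ and $X^l/\|X^l\|\to\eta$.

Since the ranks agree, the projections $\Pi_l$ attached to $X^l$ converge to $\Pi$. For $\lambda\in\Lambda$ we have $\Pi_l\sum_i\lambda_i\nabla J_i(X^l)=0$. Dividing by $\|X^l\|$ and passing to the limit gives

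$$\Pi H_\lambda\eta=0\qquad(\forall\lambda\in\Lambda).\tag{15}$$

This has two consequences. First, by (5), the equations (15) define a proper subspace. So $\Sigma$ has density zero at each of its saddles, and the set of all saddles is null by Lebesgue's density theorem.

Second, $\Lambda$ spans all the linear relations among the $a_i$, $i\in I$, because it contains $\bar\lambda$. By (15), for each $v\in T$ the vector $(H_i(\eta,v))_{i\in I}$ is then of the form $((a_i,z'))_{i\in I}$. It is absorbed by the maximization over $z$. Hence the $y_i$, and therefore $\omega_0$, are invariant under translation of $u$ along $\eta$. In particular, $A\eta=0$.

*Step 7: the exceptional starts form a null set.* We restore the notation $Y^\star$ for the limit, with $\rho_k=\|Y^k-Y^\star\|$.

Suppose that $\mathrm{Id}-hA_0$ has spectral radius greater than $1$. Then there are $\varepsilon=\varepsilon(A_0)>0$ and a nonempty open cone such that any sequence starting in the cone and satisfying

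$$\|\Delta^{k+1}-(\mathrm{Id}-hA_0)\Delta^k\|\le7h\varepsilon\|\Delta^k\|\tag{16}$$

is unbounded. Indeed, in adapted norms, the cone where the unstable component exceeds the center-stable one is preserved, and that component grows geometrically. Cover the set of such matrices by countably many balls of center $A_0$ and radius $\varepsilon(A_0)$.

Consider a sequence as in Steps 3–5, and one of these balls containing its matrix $A$. By (11) and Steps 4 and 6, there are rationals $\delta,R\in(0,1)$ and an index $k_0$ such that, for $k\ge k_0$:

(a) $\omega$ is $C^1$, with $\|D\omega-A\|\le\varepsilon$, on the closed ball of center $Y^k$ and radius $\delta\rho_k$;

(b) $\|\omega(Y^k)-A(Y^k-Y^\star)\|\le\varepsilon\delta\rho_k$;

(c) $\|A(X-Y^\star)\|\le\varepsilon\delta\|X-Y^\star\|$ for all $X\in\Sigma$ with $\|X-Y^\star\|\le R$.

Group the sequences according to $(A_0,\delta,R,k_0,\Sigma)$. Subdivide the groups so that, within a class, the matrices $A$ differ by at most $\varepsilon\delta$ and the limits by at most $R$. This gives countably many classes.

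Take two sequences $Y^k,\tilde Y^k$ in one class, and put $\Delta^k=Y^k-\tilde Y^k$. Fix $k\ge k_0$, and say $\rho_k\ge\tilde\rho_k$. If $\|\Delta^k\|\le\delta\rho_k$, then (a) gives (16). Otherwise, (b) and (c) give

$$\|\omega(Y^k)-\omega(\tilde Y^k)-A\Delta^k\|\le3\varepsilon\delta\rho_k+\varepsilon\delta(\|\Delta^k\|+2\rho_k)\le6\varepsilon\|\Delta^k\|,$$

and (16) holds again. As $\Delta^k$ is bounded, $\Delta^{k_0}$ lies outside the cone. The set of the points $Y^{k_0}$ of a class therefore contains no density point, and it is null. Together with Step 6, this shows that every sequence converging to a saddle, in finitely many steps or not, enters one fixed null set.

It remains to show that preimages of null sets under $\mathrm{id}-h\omega$ are null (see [12] for this use of generic step-sizes). This map is the identity on the Pareto-stationary set, and it is $C^1$ on the open complement. At each point of the complement, $\det(\mathrm{Id}-hD\omega)$ vanishes for at most $N$ values of $h$. So it vanishes on a set of positive measure for only countably many $h$. For any other $h$, the map is a local diffeomorphism almost everywhere on the complement, and preimages of null sets are null. This proves (ii), whose last assertion is Lemma 1.2. □

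**Remark 1.** For $2\le n<N$, these results answer the question of [3] within the intrinsic class. If the criteria are also to be treated symmetrically, one choice remains: *scale the gradients so that the minimum-norm element is their barycenter.* For $n=2$ this is the first formula in (3), and for $n\ge3$ it is not. The choice is also balanced, in the familiar sense of proportional fairness. If $v$ is a unit vector with all $(g_i,v)\ge0$, then (1) gives $(g_i,d)\ge(g_i,v)/n$ for every $i$.

**Remark 2.** The direction is $d=\sum_i\beta_ig_i$, where $\beta>0$ minimizes the strictly convex function $\frac12\|\sum_i\beta_ig_i\|^2-\sum_i\alpha_i\log\beta_i$. Its optimality system is that of [14,15]. As for the original MGDA, only the $n\times n$ Gram matrix is involved.

**Remark 3.** The proof of Theorem 2.2 uses only (1), with real coefficients of sum $1$, the invariances, and one family at which the derivative of $\alpha$ is nonzero. With the damped line search, it thus applies to the Gram–Schmidt direction of [3, Remark 4] for $n=2<N$. There $\alpha_1=(1-\cot\varphi)/2$, where $\varphi$ is the angle between the gradients. The equal-angle directions of [8,9] coincide with the first choice in (3) near the axis of (9). With the step length (2), they are captured too.

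**Remark 4.** In our examples all gradients vanish at the saddle. This is forced at the origin for even criteria, and Theorem 2.2 is stable within that class. We do not claim capture for generic criteria without symmetry. Theorem 2.4 says nothing about the optimality of degenerate accumulation points, nor about line searches. The classification for $n\ge N$ remains open.

Finally, the criteria (9) display the alternative. Near their axis, the direction at $e+\xi$ is parallel to $e+\kappa\xi$ to first order. Unit gradients give $\kappa=2$, and the two Newton-like scalings give $\kappa=5$ as $x\to0$, so the iterates are drawn along the axis into the saddle. For the barycentric normalization, (7) with $D_i=0$ and $M=\frac32\mathrm{Id}$ gives $\kappa=-4$, and the iterates are pushed away from the axis.
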